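# The Exact Regularity of Infinite-Width GAN Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the regularity of an infinite-width discriminator after any amount of training. Franceschi et al. (2022) state that it is smooth almost everywhere when the activation has finitely many singular points. We replace this statement with a sharp one, valid for activations with arbitrary singularities in a compact set and local Sobolev exponent $r>1$. A randomly initialized, trained network with biases has Hölder exponent exactly $r$ away from its training data, and exactly $\min(r,2r-2)$ on it. For convolutional networks, this holds outside coincidences of patches. In particular, the earlier statement fails for ReLU. We also give a necessary and sufficient condition for the generator's gradient to exist, and a substitute when it does not. Finally, we characterize the activations for which the Neural Tangent Kernel of a fully connected or residual network generates a Sobolev space. For continuous activations and networks with random biases, this proves a conjecture of Holzmüller and Schölpple (2026).

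## 1 Introduction

The generator of a Generative Adversarial Network (GAN; Goodfellow et al., 2014) learns from a single signal: the gradient of the discriminator at the generated samples. Franceschi et al. (2022) observed that this gradient is undetermined when the discriminator ranges over all functions. They proposed instead to model the discriminator as an infinite-width network, trained through its Neural Tangent Kernel (NTK; Jacot et al., 2018). Their framework rests on a differentiability theorem: the trained discriminator is smooth everywhere for smooth activations, and almost everywhere for activations such as ReLU in the presence of biases.

The second half of this theorem leaves the essential question open, because its exceptional set contains the generated samples. Moreover, as we show, it does not hold under the usual Gaussian initialization. Later works obtained sharp Sobolev estimates, but only for inputs on a sphere with a singularity at the origin, or for ReLU itself. They do not give the pointwise regularity of the trained network.

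We prove a sharp theorem for fully connected, residual and convolutional networks on the whole input space. It shows that one number, the Sobolev exponent of the activation, determines the pointwise regularity of the discriminator, whatever the depth, the loss and the training time. The main tool is a Fourier representation of neural kernels that requires neither rotation invariance nor homogeneity.

The same tool yields two characterizations. The first identifies the activations for which the generator receives a true gradient. ReLU narrowly fails this condition, but a symmetric gradient still exists and preserves the link between GANs and the Maximum Mean Discrepancy (MMD). The second identifies the activations for which the Reproducing Kernel Hilbert Space (RKHS) of the NTK is a Sobolev space.

## 2 Related Work

**RKHSs of neural kernels.** On the sphere, the ReLU NTK is singular on the diagonal and has the same RKHS as the Laplace kernel (Bietti and Mairal, 2019; Geifman et al., 2020; Bietti and Bach, 2021; Chen and Xu, 2021). The corresponding Sobolev description is also known for ReLU on bounded domains (Chen et al., 2024; El Khoury et al., 2026).

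The closest work to ours is that of Holzmüller and Schölpple (2026). They consider fully connected networks on $\mathbb S^d$, with activations that are smooth on each side of the origin. If the first jump occurs in the derivative of order $\ell\ge1$ and the network has biases, they show that the RKHS of the NTK is $H^{d/2+\ell-1/2}(\mathbb S^d)$. They conjecture similar results for singularities located elsewhere. We allow any compact set of singularities, fractional orders and any bounded input set, and our condition is also necessary.

**Regularity at initialization.** Chen et al. (2024) and Holzmüller and Schölpple (2026) determine the Sobolev regularity of the initial network in their respective settings. Di Lillo et al. (2025) separate fractal from continuously differentiable random networks on the sphere, under an assumed expansion of the covariance. Da Costa et al. (2023) relate the path regularity of general Gaussian processes to that of their kernels. Our hypotheses bear directly on the activation, and our conclusions hold pointwise and after training.

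**GANs and NTKs.** We adopt the model of Franceschi et al. (2022) and sharpen their Proposition 2 and Theorem 2. The connection between GANs and the MMD of the NTK, used in Section 5.2, is theirs.

## 3 Limits of Existing Differentiability Results

This section recalls the model and explains what remains to be established.

We first fix notation. The class $C^a$ consists of functions with continuous derivatives up to order $\lfloor a\rfloor$, the last of which are locally Hölder with exponent $a-\lfloor a\rfloor$. We set $C^{a-}=\bigcap_{b<a}C^b$. The pointwise Hölder exponent of $f$ at $x$ is
$$\mathfrak h(f,x)=\sup\{a: f(x+h)=P(h)+O(|h|^a)\text{ for some polynomial }P\}.$$
For $\Omega\subset\mathbb R^n$ and $t>n/2$, $H^t(\Omega)$ is the space of restrictions to $\Omega$ of functions in $H^t(\mathbb R^n)$, with the quotient norm. The RKHS of a kernel $K$ on $\Omega$ is $\mathcal H_K(\Omega)$. Equalities between such spaces include equivalence of norms, and $\asymp$ denotes equality up to positive constant factors.

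### 3.1 Infinite-Width Discriminators

Let $k$ be the NTK of the discriminator, trained by gradient flow on finitely many real and generated samples. For losses with Lipschitz derivatives, the flow has a unique solution $f_t$, and $f_t-f_0$ is a linear combination of the functions $k(\cdot,x)$ at these samples (Franceschi et al., 2022, Theorem 1 and Corollary 1). After any finite number of alternating updates, the discriminator is therefore
$$f=f_0+\sum_{i=1}^N c_i\,k(\cdot,x_i),\tag{1}$$
with distinct training points $x_i\in\mathbb R^n$.

We call any function of this form a *trained discriminator*. The $c_i$ and $x_i$ may depend arbitrarily on $f_0$. Under *Gaussian initialization*, $f_0$ is the continuous centered Gaussian process whose covariance is the conjugate kernel $k_{\mathrm c}$. Under *null initialization*, $f_0=0$.

### 3.2 Why Almost Everywhere Smoothness Does Not Suffice

For non-smooth activations, Franceschi et al. (2022) show that $k(\cdot,y)$ is smooth on $\{x:|x|\ne|y|\}$. This excludes a sphere through each training point. Yet the generator evaluates $\nabla f$ precisely at training points.

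The treatment of $f_0$ raises a second issue. Their Lemma 4 gives smooth sample paths on an open set $V$ when $k_{\mathrm c}$ is smooth on $V\times V$. Such a product always meets the diagonal, where smoothness is not available. Theorem 1 below shows that this step cannot be repaired.

## 4 Sharp Regularity Analysis

We state our assumptions in Section 4.1 and compute Hölder exponents in Section 4.2. Section 4.3 concerns the generator's gradient, and Section 4.4 the RKHS. All proofs are in Appendix A.

### 4.1 Modeling the Architecture and the Activation

For a kernel $A$, let $\mathcal K_\psi(A)(x,y)=\mathbb E[\psi(Z(x))\psi(Z(y))]$, where $Z$ is a centered Gaussian process with covariance $A$. Following Daniely et al. (2016), we describe architectures by acyclic graphs.

**Assumption 1 (Architecture).** The network has nodes $1,\dots,L+1$, with $L\ge1$, and
$$A_v=\sigma_v^2+\langle\Pi_vx,\Pi_vy\rangle+\sum_{u<v}s_{vu}\,\mathcal K_\phi(A_u),\qquad \Theta_v=B_v+\sum_{u<v}s_{vu}\,\mathcal K_{\phi'}(A_u)\,\Theta_u.\tag{2}$$
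Here $\sigma_v>0$, $s_{vu}\ge0$, and $\Pi_v$ is a linear map on $\mathbb R^n$. The kernel $B_v$ is the sum of the same terms as $A_v$, each multiplied by a positive constant. Node $u$ is a parent of $v$ if $s_{vu}>0$. Every node $u\le L$ has a child, and $\Pi_v\neq0$ at every *input node*, meaning a node without parents. We set $k_{\mathrm c}=A_{L+1}$ and $k=\Theta_{L+1}$.

A chain with $B_v=A_v$ gives the usual fully connected network with biases. Unrolling skip connections puts residual networks in the form (2). Convolutional networks without pooling and with a linear readout have one node per layer and position, and $\Pi_v$ extracts a patch.

We call the network *dense* if $\Pi_v$ is injective at every input node, as in the first two examples. Let
$$S(y)=\bigcup_{v\text{ input node}}(y+\ker\Pi_v).$$
For dense networks, $S(y)=\{y\}$. For convolutional ones, it is the set of images that agree with $y$ on some patch.

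**Definition 1 (Exposed point).** A training point $x_i$ in (1) is *exposed* if $c_i\ne0$ and $x_i\notin S(x_j)$ for all $j\ne i$. For dense networks, this just means $c_i\ne0$.

**Assumption 2 (Activation).** The function $\phi$ is continuous, and smooth outside a compact set, with each derivative polynomially bounded at infinity. Its Sobolev exponent $r=\sup\{\rho:\phi\in H^\rho_{\mathrm{loc}}(\mathbb R)\}$ satisfies $1<r<\infty$.

Some lower bound on $r$ is needed, since $k(x,x)$ is infinite unless $\phi'\in L^2_{\mathrm{loc}}$. The case $r=\infty$ is that of smooth activations, which is already known.

Fix $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ near the compact set of Assumption 2, and define
$$T(\lambda)=\int_{|\omega|\ge\lambda}|\widehat{\chi\phi}(\omega)|^2\,\mathrm d\omega.\tag{3}$$
The conditions on $T$ below concern $\lambda\to\infty$ and do not depend on $\chi$.

### 4.2 Hölder Exponents of the Discriminator and its NTK

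We begin with the kernels.

**Proposition 1 (Regularity of $k$).** *Under Assumptions 1 and 2:*

- *(a) The function $\kappa(x)=k(x,x)$ is real analytic, and $k$ is real analytic on $\{(x,y):x\notin S(y)\}$.*
- *(b) On $\mathbb R^n\times\mathbb R^n$, $k_{\mathrm c}\in C^{2r-}$ and $k\in C^{(2r-2)-}$.*
- *(c) For every $y$, $\mathfrak h(k(\cdot,y),y)=2r-2$.*

Our main result describes the trained network.

**Theorem 1 (Exact regularity of the discriminator).** *Under Assumptions 1 and 2, let $f$ be as in (1) and $S=\bigcup_iS(x_i)$.*

*(a) Under null initialization, $f$ is real analytic outside $S$, belongs to $C^{(2r-2)-}(\mathbb R^n)$, and has exponent exactly $2r-2$ at each exposed point.*

*(b) Under Gaussian initialization, the following holds almost surely, simultaneously for all $N$, $c_i$ and $x_i$. The function $f$ is $C^{\min(r,2r-2)-}$ on $\mathbb R^n$ and $C^{r-}$ outside $S$. It satisfies $\mathfrak h(f,x)\le r$ everywhere, and*
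$$\mathfrak h(f,x)=\begin{cases}r&\text{at every }x\notin S,\\ \min(r,2r-2)&\text{at every exposed point }x.\end{cases}$$

Part (a) upgrades smoothness to analyticity. For dense networks, it also reduces the exceptional set from a union of spheres to the training points themselves.

Part (b) shows that training cannot remove the roughness of the initialization at even one point. Uniformity over the $x_i$ matters for GANs, where generated samples depend on $f_0$.

**Remark 1 (Almost everywhere smoothness).** For ReLU, $r=3/2$, so a discriminator with Gaussian initialization is nowhere twice differentiable. The almost everywhere clause of Theorem 2 of Franceschi et al. (2022) is thus false for this initialization. It is true for the null initialization used in their infinite-width experiments.

### 4.3 Existence of the Generator's Gradient

Theorem 1 gives gradients at exposed points when $r>3/2$ and excludes them when $r<3/2$. The next result also decides the critical case.

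**Theorem 2 (Differentiability criterion).** *Under Assumptions 1 and 2, with null initialization or almost surely with Gaussian initialization, the following are equivalent:*

- *(i) $T(\lambda)=o(\lambda^{-3})$;*
- *(ii) $k$ and all trained discriminators are continuously differentiable everywhere;*
- *(iii) some trained discriminator is differentiable at one of its exposed points.*

The gradient therefore exists either at all exposed points or at none. In the latter case, there is a natural substitute. We say that $f$ has *symmetric gradient* $\nabla^{\mathrm s}f(x)$ if
$$f(x+h)-f(x-h)=2\,\nabla^{\mathrm s}f(x)\cdot h+o(|h|).$$
It agrees with the gradient whenever the latter exists.

**Proposition 2 (Symmetric gradient).** *In the setting of Theorem 2, whether or not (i) holds, at every exposed point*
$$\nabla^{\mathrm s}f(x_i)=\nabla f_0(x_i)+\frac{c_i}2\nabla\kappa(x_i)+\sum_{j\ne i}c_j\,\nabla_xk(x_i,x_j).\tag{4}$$

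### 4.4 The RKHS of the NTK

We now identify the space in which training takes place.

**Theorem 3 (Sobolev characterization).** *Under Assumptions 1 and 2, let the network be dense and $\theta>0$. The following are equivalent:*

- *(i) $T(\lambda)\asymp\lambda^{-2\theta-2}$;*
- *(ii) $\mathcal H_k(\Omega)=H^{n/2+\theta}(\Omega)$ for every bounded set $\Omega\subset\mathbb R^n$;*
- *(iii) this equality holds for one open ball $\Omega$.*

*In this case, $\theta=r-1$ and $\mathcal H_{k_{\mathrm c}}(\Omega)=H^{n/2+r}(\Omega)$ for every bounded $\Omega$.*

## 5 Study of Specific Activations and Losses

### 5.1 Piecewise Smooth Activations

For the activations used in practice, $T$ is easy to estimate.

**Proposition 3 (Finitely many singularities).** *Let $\phi$ be continuous and smooth outside a finite set, with polynomially bounded derivatives that have one-sided limits at each point of this set. Suppose that $\phi$ is not smooth, and let $\ell\ge1$ be the lowest order of a derivative that jumps. Then $T(\lambda)\asymp\lambda^{-2\ell-1}$ and $r=\ell+\frac12$.*

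For dense networks with Gaussian initialization, Theorems 1 to 3 then read as follows.

| Activation | Exponent off the data | Exponent at exposed points | Gradient at exposed points | RKHS of $k$ |
|---|---|---|---|---|
| $\ell=1$: ReLU, leaky ReLU, ReLU6, hard tanh, hard swish | $3/2$ | $1$ | symmetric only | $H^{(n+1)/2}$ |
| $\ell=2$: standard ELU, softsign | $5/2$ | $5/2$ | yes | $H^{(n+3)/2}$ |
| any $\ell\ge2$ | $\ell+\frac12$ | $\ell+\frac12$ | yes | $H^{(n-1)/2+\ell}$ |

**Remark 2 (Singularities away from the origin).** Take $\Omega=\mathbb S^d\subset\mathbb R^{d+1}$. By the trace theorem, the RKHSs of $k$ and $k_{\mathrm c}$ are the intrinsic Sobolev spaces of $\mathbb S^d$ of orders $d/2+\ell-1/2$ and $d/2+\ell+1/2$, wherever the singularities lie. This is the extension conjectured by Holzmüller and Schölpple (2026), for continuous activations and random biases.

### 5.2 The IPM Loss

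Let $\hat\alpha$ and $\hat\beta$ be the empirical generated and target distributions, and write $\hat\alpha-\hat\beta=\sum_ic_i\delta_{x_i}$ with $c_i\ne0$. For the Integral Probability Metric (IPM) loss and null initialization, $f_t=tf^*$ with $f^*=\sum_ic_ik(\cdot,x_i)$ (Franceschi et al., 2022, Proposition 4). For ReLU, $\nabla f^*$ does not exist at exposed points. The interpretation of training as a descent on the MMD nevertheless survives.

**Corollary 1 (MMD descent).** *Under Assumptions 1 and 2:*

- *(a) On the open set of configurations where all points are exposed, $\mathrm{MMD}_k^2(\hat\alpha,\hat\beta)$ is analytic in the positions, and $\nabla_{x_i}\mathrm{MMD}_k^2(\hat\alpha,\hat\beta)=2c_i\nabla^{\mathrm s}f^*(x_i)$.*
- *(b) If the network is dense and $T(\lambda)\asymp\lambda^{-2r}$, then $\mathrm{MMD}_k(\alpha,\beta)\asymp\|\alpha-\beta\|_{H^{-(n/2+r-1)}}$ uniformly over probability measures supported in a fixed ball.*

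## 6 Conclusion

The Sobolev exponent $r$ of the activation governs the regularity of an infinite-width discriminator. Initialization contributes roughness of order $r$ everywhere, and training contributes singularities of order $2r-2$ at the data. The Fourier tail of the activation further decides whether the generator's gradient exists and whether the RKHS is a Sobolev space. For ReLU-like activations, analyses of the generator should use the symmetric gradient (4). Relating it to the gradients backpropagated through finite networks is a natural next question.

# Appendix

Estimates are uniform over bounded sets of inputs. The constants $c,C>0$ may change from line to line and may depend on the bounded set, the network and the orders of differentiation. We write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$.

## A Proofs of Theoretical Results

Appendix A.2 provides lower bounds on the kernels and Appendix A.3 upper bounds. They are combined in Appendices A.4 to A.6 to prove the three theorems.

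### A.1 Preliminaries

**Fourier tails.** The letter $\psi$ stands for $\phi$ or $\phi'$. Let $\phi_1=\chi\phi$, $\phi_0=\phi-\phi_1$ and $(\phi')_i=\phi_i'$. Then $\psi=\psi_0+\psi_1$, where $\psi_0$ is smooth with polynomially bounded derivatives and $\psi_1\in L^2$ has compact support. Since $r<\infty$, $\psi$ is not a polynomial.

Set $T_\psi(\lambda)=\int_{|\omega|\ge\lambda}|\hat\psi_1|^2$, $a_\phi=2r$ and $a_{\phi'}=2r-2$. Summation over dyadic bands gives
$$a_\psi=\sup\{a:T_\psi(\lambda)=O(\lambda^{-a})\},\qquad \lambda^2T_\phi(\lambda)\le T_{\phi'}(\lambda)\le\sum_{j\ge0}4^{j+1}\lambda^2T_\phi(2^j\lambda).\tag{5}$$
For $a>0$, the condition $T_\psi(\lambda)\asymp\lambda^{-a}$ is equivalent to the existence of $\Lambda>1$ with
$$\int_{\lambda\le|\omega|\le\Lambda\lambda}|\hat\psi_1|^2\asymp\lambda^{-a}\qquad(\lambda\ge1).\tag{6}$$
One direction follows by taking $\Lambda$ large, and the other by summing a geometric series. In particular, $T_\phi\asymp\lambda^{-a-2}$ if and only if $T_{\phi'}\asymp\lambda^{-a}$.

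**Analyticity.** Suppose that $F(z)e^{-c|z|^2}$ is integrable for all $c>0$. Then $\mathbb E_{Z\sim\mathcal N(0,\Sigma)}F(Z)$ is real analytic in $\Sigma\succ0$, because the density extends holomorphically in $\Sigma$ with locally uniform Gaussian bounds. As $A_v(x,x)\ge\sigma_v^2$, induction in (2) shows that $A_v(x,x)$ and $\Theta_v(x,x)$ are analytic in $x$.

**Differences.** Let $\Delta_hF=F(\cdot+h)-F$. The operator $\Delta_h^p$ annihilates polynomials of degree less than $p$. Hence, if $p>b$ and $\mathfrak h(F,x)>b$, then $\Delta_h^pF(z)=O(|h|^b)$ whenever $|z-x|=O(|h|)$. If $F\in C^b$, the same bound holds locally uniformly, with a constant proportional to the local $C^b$ norm.

### A.2 Comparison with the First Layer

For a finitely supported real measure $\mu$, let $K[\mu]=\iint K\,\mathrm d\mu\,\mathrm d\mu$. Write $K\succeq K'$ if $K-K'$ is positive semi-definite. Write $K\rhd K'$ if, for every $x_0$, there is a smooth function $g$ on $\mathbb R^n$ with $g(x_0)\ne0$ and
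$$K(x,y)\succeq g(x)g(y)K'(x,y).$$
This relation is transitive. By Schur's product theorem, it is preserved under multiplication by a positive semi-definite kernel.

Let $d_v(x,y)^2=A_v[\delta_x-\delta_y]$. Let $P_v$ be the orthogonal projection with kernel $\bigcap_u\ker\Pi_u$, where $u$ ranges over $v$ and its ancestors. By induction, $A_v(x,y)$ depends only on $P_vx$ and $P_vy$.

**Lemma 1 (Domination).** *We have $k_{\mathrm c}\rhd\mathcal K_\phi(A_1)$ and $k\rhd\mathcal K_{\phi'}(A_1)$. Moreover, for every node $v$,*
$$|P_v(x-y)|\le C\,d_v(x,y).\tag{7}$$

*Proof.* Mehler's formula gives
$$\mathcal K_\psi(A_u)(x,y)=\sum_{j\ge0}\frac{g_j(x)g_j(y)}{j!}A_u(x,y)^j,\qquad g_j(x)=q^{-j/2}\,\mathbb E[\psi(\sqrt q\,G)\mathrm{He}_j(G)],$$
where $q=A_u(x,x)$, $G$ is standard normal and $\mathrm{He}_j$ is the $j$-th Hermite polynomial. The $g_j$ are analytic by Appendix A.1.

Since $\psi$ is not constant, for each $x_0$ there is $j\ge1$ with $g_j(x_0)\ne0$. Also $A_u^j\succeq\sigma_u^{2j-2}A_u\succeq\sigma_u^{2j}$. Therefore $\mathcal K_\psi(A_u)\rhd A_u\rhd1$.

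Let $u$ be a parent of $v$. By (2),
$$A_v\rhd\mathcal K_\phi(A_u)\rhd A_u,\qquad\Theta_v\rhd\mathcal K_{\phi'}(A_u)\,\Theta_u.$$
Both factors of the last product dominate $1$, so $\Theta_v$ dominates each of them. Following a path from node $1$ to the output proves the first claim.

Now let $u$ be $v$ or one of its ancestors. From $A_v\rhd A_u$, we get a function $g$ with $g(x_0)\ne0$ and
$$d_v(x,y)^2\ge\sigma_u^2(g(x)-g(y))^2+|\Pi_u(g(x)x-g(y)y)|^2.$$
Since $g(x)(x-y)=(g(x)x-g(y)y)-(g(x)-g(y))y$, this gives $|g(x)|\,|\Pi_u(x-y)|\le Cd_v(x,y)$. A finite cover of the bounded set of inputs $x$ removes the factor $g(x)$. Summing over $u$ yields (7). ∎

Fix from now on a unit vector $e$ with $\Pi_1e\ne0$.

**Lemma 2 (Finite differences).** *Fix integers $p,M\ge1$. For $\varepsilon\in(0,1]$ and $\alpha\in\mathbb R^M$, define $\mu$ by $\int F\,\mathrm d\mu=\sum_{j=0}^{M-1}\alpha_j\Delta^p_{\varepsilon e}F(x+j\varepsilon e)$. Then*
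$$\mathcal K_\psi(A_1)[\mu]\ge\big(c\,T_\psi(1/\varepsilon)-C\varepsilon^{2p}\big)|\alpha|^2.$$

*Proof.* The process with covariance $A_1$ is $x\mapsto w\cdot x+z$, with independent $w\sim\mathcal N(0,\Pi_1^\top\Pi_1)$ and $z\sim\mathcal N(0,\sigma_1^2)$. With $X=w\cdot e$ and $Z=w\cdot x+z$,
$$\mathcal K_\psi(A_1)[\mu]=\mathbb E\Big(\sum_j\alpha_j\Delta^p_{\varepsilon X}\psi(Z+j\varepsilon X)\Big)^2.$$
Let $I$ be a bounded interval containing the $(M+p)$-neighborhood of the support of $\psi_1$. The Gaussian pair $(X,Z)$ is nondegenerate, so its density is bounded below on $[0,1]\times I$, uniformly for bounded $x$.

On this rectangle, $\psi_0$ contributes $O(\varepsilon^p|\alpha|)$ to the sum. The inequality $(y_1+y_0)^2\ge\frac12y_1^2-y_0^2$ and Plancherel's theorem give
$$\mathcal K_\psi(A_1)[\mu]\ge c\int|\hat\psi_1(\omega)|^2\int_0^1|P(\varepsilon s\omega)|^2\,\mathrm ds\,\mathrm d\omega-C\varepsilon^{2p}|\alpha|^2,$$
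where $P(t)=(e^{it}-1)^p\sum_j\alpha_je^{ijt}$.

Equivalence of norms on $\mathbb R^M$ gives $\int_0^1|P|^2\ge c|\alpha|^2$. As $|P|$ is even and $2\pi$-periodic, it follows that $\int_0^1|P(st)|^2\,\mathrm ds\ge c|\alpha|^2$ for all $|t|\ge1$. It remains to restrict the outer integral to $|\omega|\ge1/\varepsilon$. ∎

### A.3 A Fourier Representation of $\mathcal K_\psi$

Fix a node $v$, and let $(U,V)$ be the values at $(x,y)$ of the centered Gaussian process with covariance $A_v$. Set $d=d_v(x,y)$, $m=\frac12(A_v(x,x)-A_v(y,y))$ and $q=\operatorname{Var}\frac{U+V}2$.

We can write $(U,V)=(U'+z,V'+z)$ with an independent bias $z\sim\mathcal N(0,\sigma_v^2)$. The Cauchy–Schwarz inequality then gives $m^2\le d^2(q-\sigma_v^2)$. Since $\sigma_v^2\le q\le C$,
$$Q:=\operatorname{Var}\Big(\xi(U-V)+\eta\,\tfrac{U+V}2\Big)=\xi^2d^2+2\xi\eta m+\eta^2q\asymp\xi^2d^2+\eta^2.\tag{8}$$

**Lemma 3 (Representation).** *Let $W(\xi,\eta)=(2\pi)^{-2}\hat\psi_1(\frac\eta2+\xi)\hat\psi_1(\frac\eta2-\xi)$. There is a function $F\in C^\infty(\mathbb R^3)$ such that*
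$$\mathcal K_\psi(A_v)(x,y)=F(d^2,m,q)+\iint e^{-Q/2}\,W\,\mathrm d\xi\,\mathrm d\eta.\tag{9}$$
*Moreover, for each $c>0$ and all $\lambda\ge0$,*
$$\tau(\lambda):=\iint_{|\xi|\ge\lambda}|W|\,e^{-c\eta^2}\,\mathrm d\xi\,\mathrm d\eta\le C\big(T_\psi(\lambda/2)+e^{-c\lambda^2/2}\big).\tag{10}$$

*Proof.* For (10), apply the Cauchy–Schwarz inequality in $\xi$. If $|\eta|\le\lambda$, both frequencies $\frac\eta2\pm\xi$ have modulus at least $\lambda/2$. If $|\eta|>\lambda$, use $\|\hat\psi_1\|_2^2$ and the Gaussian tail.

The integral in (9) equals $\mathbb E[\psi_1(U)\psi_1(V)]$. For Schwartz functions $\psi_1$, this is Fourier inversion. Both expressions are continuous in $\psi_1\in L^2$: the expectation because $U$ and $V$ have bounded densities, and the integral by (8) and the Cauchy–Schwarz inequality.

The remaining terms equal $\mathbb E R(U',V')$, where $R(y_1,y_2)$ is the average over $z$ of $\psi(y_1+z)\psi(y_2+z)-\psi_1(y_1+z)\psi_1(y_2+z)$. If $\varphi$ is the density of $z$, a mixed term can be written as
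$$\int\psi_0(z+y_1-y_2)\,\psi_1(z)\,\varphi(z-y_2)\,\mathrm dz.$$
Thus $R$ is smooth, with polynomially bounded derivatives.

By the heat equation for Gaussian densities, each derivative of $\mathbb ER(U',V')$ with respect to the covariance of $(U',V')$ is a constant times the expectation of a derivative of $R$. All these derivatives extend continuously to the closed cone of positive semi-definite matrices. This cone is convex, so the extension theorem of Whitney (1934) gives a smooth extension to all symmetric matrices. Finally, $(d^2,m,q)$ are affine coordinates on these matrices. ∎

We henceforth regard kernels as functions of $(x,h)$, with $y=x+h$. Let $\mathcal E^a$ be the class of functions $G(x,h)$ such that $\partial_x^\nu G$ exists and is jointly $C^a$ for every multi-index $\nu$. This class is stable under products and under composition with smooth functions.

**Lemma 4 (Hölder estimates).** *For every node $v$, $A_v\in\mathcal E^a$ for all $a<2r$, and $\mathcal K_\psi(A_v)\in\mathcal E^b$ for all $b<a_\psi$. Moreover, for all $\nu$,*
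$$d\asymp|P_vh|,\qquad|\partial_x^\nu d^2|\le Cd^2,\qquad|\nabla_h\partial_x^\nu d^2|+|\partial_x^\nu m|\le Cd,\tag{11}$$
$$\|\partial_x^\nu e^{-Q/2}\|_{C^b}\le C\langle\xi\rangle^be^{-c\eta^2}\qquad(0\le b<2r).\tag{12}$$

The point of (12) is that each derivative costs one power of $\xi$, although $Q$ is quadratic in $\xi$.

*Proof.* We argue by induction on $v$. The claim on $A_v$ follows from (2) and the claim on $\mathcal K_\phi(A_u)$ for $u<v$. Fix $a\in(2,2r)$. Then $d^2,q\in\mathcal E^a$, and $m$ is smooth.

Since $d^2\ge0$, the functions $d^2$, $\nabla_hd^2$ and $m$ vanish at $h=0$ for all $x$, and so do their $x$-derivatives. They depend on $h$ only through $P_vh$. Taylor's formula and (7) give (11). Together with (8), this yields $|\partial_x^\nu Q|\le CQ$.

Put $\lambda=1+|\xi|+|\eta|$, and rescale around any point by $(x,h)=(x_0,h_0)+\zeta/\lambda$, with $|\zeta|\le2$. Let $R$ denote any of the functions $\partial_x^\nu Q$, viewed as a function of $\zeta$. Its derivatives of orders $2,\dots,\lfloor a\rfloor$ are bounded in $C^{a-\lfloor a\rfloor}$, uniformly in $(\xi,\eta)$.

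A nonnegative function $G$ with bounded Hessian on $|\zeta|\le2$ satisfies $|\nabla G|\le G+C$ on $|\zeta|\le1$. This weak form of the inequality of Glaeser (1963) follows by taking a unit step against the gradient. Applying it to $Q$ and to $CQ+R\ge0$ gives
$$|R|+|\nabla_\zeta R|\le C(1+Q).$$

Any $\zeta$-derivative of $\partial_x^\nu e^{-Q/2}$ of order at most $\lfloor a\rfloor$ is a sum of products of two factors:

- The first is $e^{-Q/2}$ times a polynomial in the functions $R$ and $\nabla_\zeta R$. This factor and its gradient are bounded by $Ce^{-Q/4}\le Ce^{-c\eta^2}$.
- The second is a product of derivatives of order at least two of the functions $R$. It is bounded in $C^{a-\lfloor a\rfloor}$.

Hence the $C^a$ norm of $\partial_x^\nu e^{-Q/2}$ on $|\zeta|\le1$ is at most $Ce^{-c\eta^2}$. Undoing the scaling gives the bound $C\lambda^be^{-c\eta^2}$ in $C^b$ for $b\le a$. Here, Hölder quotients between points at distance more than $1/\lambda$ are controlled by the supremum bounds. Decreasing $c$ gives (12).

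Finally, (5) and (10) imply $\iint\langle\xi\rangle^b|W|e^{-c\eta^2}<\infty$ for $b<a_\psi$. We may thus differentiate under the integral in (9), and $\mathcal K_\psi(A_v)\in\mathcal E^b$. ∎

### A.4 Hölder Exponents

*Proof of Proposition 1.* (a) The analyticity of $\kappa$ was shown in Appendix A.1. If $x\notin S(y)$, then $P_v(x-y)\ne0$ for every $v$. By (7) and (8), every pair $(U,V)$ is then nondegenerate. Analyticity of $k$ follows by induction from Appendix A.1.

(b) By Lemma 4 and (2), $k_{\mathrm c}\in\mathcal E^a$ for $a<2r$, and $k\in\mathcal E^a$ for $a<2r-2$.

(c) The exponent is at least $2r-2$ by (b). Suppose it is larger, and choose $a,b$ with
$$0<a<2r-2<b<\min\{a+1,\ \mathfrak h(k(\cdot,y),y)\}.$$
Take $g$ from Lemma 1 with $g(y)\ne0$, and set $\tilde k(x,x')=k(x,x')/(g(x)g(x'))$ near $(y,y)$. Then $\tilde k\succeq\mathcal K_{\phi'}(A_1)$ there. The function $G(x,h)=\tilde k(x,x+h)$ is locally in $\mathcal E^a$, and $\mathfrak h(G(y,\cdot),0)>b$.

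Fix an integer $p>b$. Let $\mu_\varepsilon=\sum_{j=0}^p\beta_j\delta_{y+j\varepsilon e}$ be the measure representing $F\mapsto\Delta^p_{\varepsilon e}F(y)$. With differences acting on the second variable,
$$\tilde k[\mu_\varepsilon]=\sum_j\beta_j\,\big(\Delta^p_{\varepsilon e}G(y+j\varepsilon e,\cdot)\big)(-j\varepsilon e).$$
Since $\nabla_xG\in C^a$, the function $G(y+j\varepsilon e,\cdot)-G(y,\cdot)$ has local $C^a$ norm $O(\varepsilon)$. Consequently,
$$\tilde k[\mu_\varepsilon]=O(\varepsilon^{1+a})+O(\varepsilon^b)=O(\varepsilon^b).$$
Lemma 2 with $M=1$ gives $T_{\phi'}(\lambda)=O(\lambda^{-b})$, contradicting (5). ∎

The next lemma adapts the argument of Dvoretzky et al. (1961) for the nowhere differentiability of Brownian motion.

**Lemma 5 (Persistence of roughness).** *Under Gaussian initialization, almost surely, every function of the form (1) satisfies $\mathfrak h(f,x)\le r$ at every $x$.*

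*Proof.* By Lemma 1, countably many closed balls $B$ cover $\mathbb R^n$, each with a smooth $g$ that does not vanish near $B$ and satisfies $k_{\mathrm c}\succeq g(x)g(y)\mathcal K_\phi(A_1)$.

Fix such a ball, an integer $N$, a bounded set of parameters $\vartheta=(c_i,x_i)_{i\le N}$, and $\delta>0$. Let $f_\vartheta$ be the function (1), and $b=r+3\delta$. By countable unions, it suffices to show that almost surely no such $\vartheta$ and $x\in B$ satisfy $\mathfrak h(f_\vartheta,x)>b$.

By (5), there is a sequence $\varepsilon\to0$ along which $T_\phi(1/\varepsilon)\ge\varepsilon^{2r+2\delta}$. We work along this sequence. Fix integers $p>b$ and $M$, and set
$$Y(z,\vartheta)=\big(\Delta^p_{\varepsilon e}(f_\vartheta/g)(z+j\varepsilon e)\big)_{0\le j<M}.$$
For fixed $(z,\vartheta)$, this is a Gaussian vector. By Lemma 2, its covariance is at least $c\varepsilon^{2r+2\delta}I_M$ for small $\varepsilon$. Bounding its density gives, whatever its mean,
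$$\mathbb P\big(|Y(z,\vartheta)|\le\varepsilon^{r+2\delta}\big)\le C\varepsilon^{M\delta}.$$

Choose $0<a<\min(1,2r-2)$. By Proposition 1, $|f_\vartheta-f_{\vartheta'}|\le C|\vartheta-\vartheta'|^a$ near $B$. Take an $\varepsilon$-net of $B$ and an $\varepsilon^{b/a}$-net of the parameters, with $O(\varepsilon^{-n-N(n+1)b/a})$ pairs in total. Let $E_\varepsilon$ be the event that $|Y|\le\varepsilon^{r+2\delta}$ for one of these pairs. If $M\delta>n+N(n+1)b/a$, then $\mathbb P(E_\varepsilon)\to0$.

Suppose that $\mathfrak h(f_\vartheta,x)>b$ for some $(x,\vartheta)$. The same holds for $f_\vartheta/g$, so $|Y|=O(\varepsilon^b)$ at the nearest pair of net points. Then $E_\varepsilon$ occurs for all sufficiently small $\varepsilon$ in the sequence. By Fatou's lemma, this has probability zero. ∎

*Proof of Theorem 1.* Part (a) follows from Proposition 1, since all terms $j\neq i$ of (1) are analytic near an exposed point $x_i$.

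For (b), let $\rho<r$ be a positive non-integer and $j=\lfloor\rho\rfloor$. As $k_{\mathrm c}\in C^{2\rho}$, the process $f_0$ has mean-square derivatives up to order $j$, with covariances in $C^{2(\rho-j)}$. Their increments have variance $O(|h|^{2(\rho-j)})$. Kolmogorov's criterion gives versions that are Hölder of every order below $\rho-j$. These versions are the pathwise derivatives, as one sees by integrating along segments. Hence $f_0\in C^{r-}$ almost surely.

Together with (a), this gives the stated Hölder classes. Lemma 5 then shows that the exponent is $r$ outside $S$, and everywhere if $r\ge2$. If $r<2$ and $x_i$ is exposed, then $f-c_ik(\cdot,x_i)$ has exponent at least $r>2r-2$ at $x_i$. Proposition 1(c) therefore gives $\mathfrak h(f,x_i)=2r-2$. ∎

### A.5 Gradients at the Training Points

Since $r>1$, $f_0$ is continuously differentiable, almost surely in the Gaussian case.

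*Proof of Theorem 2.* The implication (ii) ⇒ (iii) is immediate.

**(iii) ⇒ (i).** Subtracting the other terms of (1), we find a point $y$ at which $k(\cdot,y)$ is differentiable. Define $\tilde k$ as in the proof of Proposition 1(c). The function $h\mapsto\tilde k[\delta_{y+h}-\delta_y]$ is nonnegative, vanishes at $0$, and is differentiable there because $\kappa$ is smooth. It is therefore $o(|h|)$. Lemma 2 with $p=M=1$ gives $T_{\phi'}(\lambda)=o(1/\lambda)$, and (5) gives (i).

**(i) ⇒ (ii).** By (2) and Lemma 4, it suffices to show that the integral in (9) is $C^1$ for $\psi=\phi'$. By (5) and (10), $\tau(\lambda)=o(1/\lambda)$.

Since $W$ is even in $\xi$, we may replace $e^{-Q/2}$ by its even part
$$E=e^{-(\xi^2d^2+\eta^2q)/2}\cosh(\xi\eta m).$$
Using $|\sinh t|\le|t|\cosh t$, then (8) and (11), its gradient in $(x,h)$ satisfies
$$|\nabla E|\le C\big(\xi^2|\nabla d^2|+\eta^2+\xi^2\eta^2|m|\big)E\le C(1+\xi^2d)\,e^{-c(\xi^2d^2+\eta^2)}.$$
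For $\Lambda\ge1$, split $\{|\xi|\ge\Lambda\}$ at the points $\lambda_j=2^j\Lambda$ to obtain
$$\iint_{|\xi|\ge\Lambda}|\nabla E|\,|W|\le C\Big(\sup_{\lambda\ge\Lambda}\lambda\tau(\lambda)\Big)\sum_{j\ge0}\Big(\lambda_j^{-1}+\lambda_jd\,e^{-c\lambda_j^2d^2}\Big).$$
The sum is bounded uniformly in $d\ge0$ and $\Lambda\ge1$, and the supremum tends to $0$ as $\Lambda\to\infty$. The integrals over $|\xi|\le\Lambda$ are $C^1$, and we have shown that they converge locally uniformly together with their gradients. ∎

*Proof of Proposition 2.* Let $D(x,h)=\kappa(x)+\kappa(x+h)-2k(x,x+h)$. Then $D\in\mathcal E^a$ for some $a>0$, and $D(x,0)=0$. Thus $\nabla_xD$ is continuous and vanishes at $h=0$.

The symmetry of $k$ gives $D(x,-h)=D(x-h,h)$. Therefore
$$D(x,h)-D(x,-h)=\int_0^1h\cdot\nabla_xD(x-th,h)\,\mathrm dt=o(|h|).$$
It follows that $k(x+h,x)-k(x-h,x)=\nabla\kappa(x)\cdot h+o(|h|)$. All other terms of (1) are differentiable at an exposed point, which proves (4). ∎

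### A.6 The Sobolev Characterization

Let $\|\mu\|_{-t}^2=\int|\hat\mu(\zeta)|^2\langle\zeta\rangle^{-2t}\,\mathrm d\zeta$. For $t>n/2$, this is, up to a constant, the quadratic form of the reproducing kernel of $H^t(\mathbb R^n)$.

The inclusion theorem of Aronszajn (1950) states that $\mathcal H_K\subseteq\mathcal H_{K'}$ if and only if $CK'\succeq K$ for some $C$, in which case the inclusion is continuous. Hence $\mathcal H_K(\Omega)=H^t(\Omega)$ if and only if
$$K[\mu]\asymp\|\mu\|_{-t}^2\quad\text{for all finitely supported }\mu\text{ on }\Omega.\tag{13}$$

#### A.6.1 Upper Bound

We use estimates of the kind satisfied by kernels of pseudo-differential operators (Stein, 1993, Chapter VI). For $a>0$ and an integer $j\ge0$, set
$$\varrho_j^a(h)=\begin{cases}1&j<a,\\1+|\log|h||&j=a,\\|h|^{a-j}&j>a.\end{cases}$$
Let $\mathcal S^a$ be the class of continuous functions $G(x,h)$ that are smooth for $h\ne0$ and satisfy $|\partial_x^\nu\partial_h^\gamma G|\le C\varrho^a_{|\gamma|}$ on bounded sets, for all $\nu$ and $\gamma$.

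Up to constants, $\varrho_j^a$ increases with $j$ and decreases with $a$. We also have $\varrho_i^a\varrho_j^a\le C\varrho_{i+j}^a$. Indeed, if $i<a$ or $j<a$, this is monotonicity. Otherwise, the product is at most $|h|^{2a-i-j}(1+|\log|h||)^2$. Thus $\mathcal S^a$ is stable under products and under composition with smooth functions.

**Lemma 6 (Estimates near the diagonal).** *If the network is dense and $T(\lambda)=O(\lambda^{-2r})$, then $k_{\mathrm c}\in\mathcal S^{2r}$ and $k\in\mathcal S^{2r-2}$.*

*Proof.* By (2) and induction, it suffices to show that $A_v\in\mathcal S^{2r}$ implies $\mathcal K_\psi(A_v)\in\mathcal S^a$ for $a=a_\psi$. The first term of (9) belongs to $\mathcal S^{2r}$, so we consider the integral.

Let $\lambda=\langle\xi\rangle$. As the network is dense, $d\asymp|h|$. For $j=|\gamma|$, we have
$$|\partial_x^\nu\partial_h^\gamma Q|\le C\,(1+\lambda|h|+|\eta|)^2\,\lambda^{\min(j,2)}\varrho_j^{2r}.$$
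This follows from (11) for $j\le1$, and from $d^2,m,q\in\mathcal S^{2r}$ for $j\ge2$.

By Faà di Bruno's formula and (8), $\partial_x^\nu\partial_h^\gamma e^{-Q/2}$ is therefore a finite sum of terms bounded by
$$C\lambda^l\,e^{-c(\lambda^2|h|^2+\eta^2)}\prod_i\varrho_{j_i}^{2r},\qquad\text{where }\sum_ij_i=j\text{ and }l=\sum_i\min(j_i,2).$$
These bounds justify differentiation under the integral for $h\ne0$.

By (5) and (10), $\tau(\lambda)=O(\lambda^{-a})$. Splitting dyadically,
$$\iint\lambda^le^{-c(\lambda^2|h|^2+\eta^2)}|W|\le C\sum_{i\ge0}2^{i(l-a)}e^{-c4^i|h|^2}\le C\varrho_l^a.$$
It remains to check that $\varrho_l^a\prod_i\varrho_{j_i}^{2r}\le C\varrho_j^a$. There are three cases.

- If $l=j$, then all $j_i\le2<2r$, and the product equals $1$.
- If $l<a$, then $\varrho_l^a=1$ and $\prod_i\varrho_{j_i}^{2r}\le C\prod_i\varrho^a_{j_i}\le C\varrho_j^a$.
- If $a\le l<j$, then some $j_i\ge3$. Fix $0<\delta<\min(1,2r-2)$. Each $j_i\ge3$ satisfies $\varrho_{j_i}^{2r}\le C|h|^{2+\delta-j_i}$, so the product is at most $C|h|^{l-j+\delta}$. We conclude with $\varrho_l^a\le C|h|^{a-l-\delta}$. ∎

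**Lemma 7 (Sobolev upper bound).** *Let $n\ge2$, $K\in\mathcal S^a$ and $t=(n+a)/2$. Then $|K[\mu]|\le C\|\mu\|_{-t}^2$ for all finitely supported $\mu$ in a fixed ball.*

*Proof.* After multiplication by a smooth cutoff, we may assume that $G(x,h)=K(x,x+h)$ has compact support.

Let $J=\lfloor a\rfloor+1$, $|\gamma|=J$ and $H=\partial_h^\gamma\partial_x^\nu G(x,\cdot)$. Then $|H|\le C|h|^{a-J}$ is integrable, because $a-J\ge-1>-n$. Lower derivatives grow at most logarithmically, so boundary terms on small spheres around $0$ vanish. Thus $H$ is also the distributional derivative.

For $|\zeta|\ge1$, split $H$ with a smooth cutoff at radius $1/|\zeta|$. The inner part has $L^1$ norm at most $C|\zeta|^{J-a-n}$. The derivatives of order $2n$ of the outer part have $L^1$ norm at most $C|\zeta|^{J-a+n}$. Integration by parts gives $|\hat H(\zeta)|\le C|\zeta|^{J-a-n}$.

This holds for all $\nu$ and all $|\gamma|=J$. The full Fourier transform of $G$ therefore satisfies, for every $M$,
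$$|\hat G(\zeta',\zeta)|\le C\langle\zeta'\rangle^{-M}\langle\zeta\rangle^{-2t}\le C\langle\zeta'\rangle^{t-M}\langle\zeta-\zeta'\rangle^{-t}\langle\zeta\rangle^{-t}.$$
By Fourier inversion,
$$|K[\mu]|\le C\iint|\hat G(\zeta',\zeta)|\,|\hat\mu(\zeta-\zeta')|\,|\hat\mu(\zeta)|\,\mathrm d\zeta\,\mathrm d\zeta'.$$
The Cauchy–Schwarz inequality in $\zeta$, with $M>t+n$, concludes the proof. ∎

#### A.6.2 Lower Bound

We combine the Fourier slice computation of ridgelet analysis (Candès, 1999) with a standard compactness argument.

**Lemma 8 (Sobolev lower bound).** *Let the network be dense, $T_\psi(\lambda)\asymp\lambda^{-a}$ with $a>0$, and $t=(n+a)/2$. If $K\rhd\mathcal K_\psi(A_1)$, then $K[\mu]\ge c\|\mu\|_{-t}^2$ for all finitely supported $\mu$ in a fixed closed ball $B$.*

*Proof.* We first take $K=\mathcal K_\psi(A_1)$. Then $K[\mu]=\mathbb E\,\Psi_\mu(w,z)^2$, where
$$\Psi_\mu(w,z)=\int\psi(w\cdot x+z)\,\mathrm d\mu(x),$$
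and $(w,z)$ has a positive continuous density on $\mathbb R^{n+1}$.

Restrict the expectation to $|w|\le1$ and to a bounded interval of $z$ containing the support of the contribution of $\psi_1$. The Fourier transform in $z$ of this contribution is $\hat\psi_1(\omega)\hat\mu(-\omega w)$. The contribution of $\psi_0$ is $O(\|\mu\|_{-t-1})$, since $\psi_0$ is smooth. Plancherel's theorem, the substitution $\zeta=-\omega w$ and (6) give
$$\begin{aligned}K[\mu]&\ge c\int|\hat\mu(\zeta)|^2\int_{|\omega|\ge|\zeta|}\frac{|\hat\psi_1(\omega)|^2}{|\omega|^n}\,\mathrm d\omega\,\mathrm d\zeta-C\|\mu\|^2_{-t-1}\\&\ge c\|\mu\|_{-t}^2-C\|\mu\|_{-t-1}^2.\end{aligned}\tag{14}$$

Suppose that $\|\mu_j\|_{-t}=1$ and $K[\mu_j]\to0$. By Rellich's theorem, a subsequence converges in $H^{-t-1}$ to a distribution $\mu$ supported in $B$. By (14), $\mu\ne0$.

On the other hand, $\Psi_{\mu_j}\to0$ in $L^2_{\mathrm{loc}}(\mathbb R^{n+1})$. Convolve in $z$ with any $\varphi\in C_c^\infty(\mathbb R)$ and pass to the limit. This shows that $\mu$ annihilates $x\mapsto(\psi*\varphi)(w\cdot x+z)$ for all $(w,z)$. Taking Fourier transforms in $z$,
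$$\hat\varphi(\omega)\,\hat\mu(-\omega w)\,\hat\psi(\omega)=0$$
as a tempered distribution in $\omega$, for each $w$. As $\psi$ is not a polynomial, the support of $\hat\psi$ contains some $\omega_0\ne0$. Choosing $\hat\varphi(\omega_0)\ne0$ forces $\hat\mu(-\omega_0w)=0$ for all $w$. Hence $\mu=0$, a contradiction.

For general $K$, compactness gives finitely many smooth functions $g_i$, without a common zero on $B$, such that
$$K[\mu]\ge\mathcal K_\psi(A_1)[g_i\mu]\ge c\|g_i\mu\|_{-t}^2.$$
We have $\mu=\sum_i\big(g_i/\sum_jg_j^2\big)\,g_i\mu$, and multiplication by a smooth compactly supported function is bounded on $H^{-t}$. Thus $\|\mu\|_{-t}\le C\sum_i\|g_i\mu\|_{-t}$, and the claim follows. ∎

#### A.6.3 Proof of Theorem 3

**(i) ⇒ (ii).** By (5) and (6), $r=\theta+1$ and $T_\psi\asymp\lambda^{-a_\psi}$ for both choices of $\psi$. If $n\ge2$, Lemmas 1, 6, 7 and 8 prove (13) for $k$ with $t=n/2+r-1$, and for $k_{\mathrm c}$ with $t=n/2+r$.

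If $n=1$, replace each $\Pi_v$ by $\Pi_v\oplus\mathrm{id}_{\mathbb R}$. This defines a dense network on $\mathbb R^2$ whose kernels restrict to the original ones on $\mathbb R\times\{0\}$. The result follows because the trace space of $H^t(\mathbb R^2)$ on a line is $H^{t-1/2}(\mathbb R)$.

**(ii) ⇒ (iii)** is immediate.

**(iii) ⇒ (i).** Let $y$ be the center of the ball and $p>2\theta+2$ an integer. Define $\tilde k$ and $\mu_\varepsilon$ as in the proof of Proposition 1(c). Multiplication by $g$ and by $1/g$ is locally bounded on Sobolev spaces, so (13) gives, for small $\varepsilon$,
$$\tilde k[\mu_\varepsilon]\asymp\int|e^{i\varepsilon e\cdot\zeta}-1|^{2p}\langle\zeta\rangle^{-n-2\theta}\,\mathrm d\zeta\asymp\varepsilon^{2\theta}.\tag{15}$$
Lemma 2 yields $T_{\phi'}(\lambda)\le C\lambda^{-2\theta}$. In particular, $r\ge\theta+1$.

For the reverse inequality, fix an integer $b\in(2\theta,2\theta+2)$, so that $b<2r$. For $\lambda\ge1$, let $K_{v,\lambda}$ be obtained from (9), with $\psi=\phi'$, by restricting the integral to $|\xi|\le\lambda$. Then
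$$|\mathcal K_{\phi'}(A_v)-K_{v,\lambda}|\le C\tau(\lambda),\qquad\|K_{v,\lambda}\|_{C^j}\le C\lambda^{(b-2\theta)j/b}\quad(0\le j\le b).$$
Indeed, (10) gives $\iint_{|\xi|\le\lambda}\langle\xi\rangle^b|W|e^{-c\eta^2}\le C\lambda^{b-2\theta}$. The second bound then follows from (12) and Hölder's inequality.

By (2) and Lemma 4, $\tilde k$ is a polynomial in the $\mathcal K_{\phi'}(A_v)$ with $C^b$ coefficients. Replacing these kernels by the $K_{v,\lambda}$ changes it by $O(\tau(\lambda))$. By Leibniz's rule, the resulting function has $C^b$ norm $O(\lambda^{b-2\theta})$. Hence (15) implies
$$c\,\varepsilon^{2\theta}\le C\tau(\lambda)+C\varepsilon^b\lambda^{b-2\theta}.$$
Take $\varepsilon=\delta/\lambda$, with $\delta$ a constant small enough to absorb the last term. Then $\tau(\lambda)\ge c\lambda^{-2\theta}$, and (10) gives $T_{\phi'}(\lambda)\ge c\lambda^{-2\theta}$ for large $\lambda$. By (6), this proves (i). ∎

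### A.7 Case Studies

*Proof of Proposition 3.* Let $J_z$ be the jump of $\phi^{(\ell)}$ at a singular point $z$. Repeated integration by parts on each interval of smoothness gives
$$\hat\phi_1(\omega)=(i\omega)^{-\ell-1}\sum_zJ_ze^{-i\omega z}+O(|\omega|^{-\ell-2}).$$
In $T(\lambda)$, the cross terms between distinct points are $O(\lambda^{-2\ell-2})$, by one more integration by parts. Therefore
$$T(\lambda)=\frac{2\sum_zJ_z^2}{2\ell+1}\,\lambda^{-2\ell-1}+O(\lambda^{-2\ell-2}),$$
and (5) gives $r=\ell+\frac12$. ∎

*Proof of Corollary 1.* We have
$$\mathrm{MMD}_k^2(\hat\alpha,\hat\beta)=\sum_ic_i^2\kappa(x_i)+\sum_{i\ne j}c_ic_jk(x_i,x_j).$$
Part (a) follows from Proposition 1(a), by differentiating this expression and comparing with (4).

For (b), the MMD is the supremum of $\int F\,\mathrm d(\alpha-\beta)$ over the unit ball of $\mathcal H_k(\Omega)$, where $\Omega$ is the given ball. By Theorem 3, this is equivalent to the same supremum over the unit ball of $H^{n/2+r-1}(\mathbb R^n)$, which is the stated dual norm. ∎

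## B Discussions and Remarks

**The infinite-width model.** Like the theorem they sharpen, our results concern the limiting kernel model, here defined by (1) and (2). We make no claim about the convergence of finite-width networks or of their gradients.

**Architectures.** Random biases are used in (8) and in Lemmas 1 to 3. The bias-free networks and discontinuous activations that Holzmüller and Schölpple (2026) also treat on the sphere are therefore outside our scope, as are pooling and normalization layers.

**Convolutional networks.** Theorem 3 is proved only for dense networks. For convolutional networks with Gaussian initialization, at points of $S$ that are not exposed training points, Theorem 1 places the exponent between $\min(r,2r-2)$ and $r$. These bounds coincide when $r\ge2$.
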